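# RECOVERABLE, HENCE READABLE: SHARP WORST-CASE READOUT ORDERS FOR GAUSSIAN, SPARSE BINARY, AND ERASED REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy representation can determine a latent factor while hiding it from low-order probes. We ask how far an encoder can push this. For three families of representations, we find the order at which a thresholded interaction probe approaches Bayes accuracy for *every* encoder, prior, and finite-valued target. The order is $n/4$ for codewords of squared norm at most $n$ in unit Gaussian noise. It is $(1-2\rho)^2n$ for binary codewords with at most $n$ ones sent through a $\mathrm{BSC}(\rho)$. It is $\gamma n/2$ for $n$ bits that each survive erasure with probability $\gamma$. These are leading-order laws as $n\to\infty$, with $\rho\in(0,1/2)$ and $\gamma\in(0,1)$ fixed and with unrestricted dimension in the first two families. At any fixed fraction below these orders, some encoder has a decodable latent state and a balanced target on which every such probe is near chance. The upper bounds share one cause: after a vanishing fraction of coordinates is deleted, the square root of the likelihood has almost no spectrum above the Hellinger energy of the code. For any fixed finite-input channel whose output laws have a common component, this also shows that order $(1-2^{-R_0}+o(1))m$ suffices on $m$ coordinates, where $R_0$ is the cutoff rate.

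## 1 INTRODUCTION

How complex must a probe be before its failure shows that a factor is absent? Anonymous (2026) separates *recoverability*, the signal in a full representation, from *accessibility*, the signal exposed to a restricted probe. In their noisy parity codes, a latent bit can be decodable and yet uncorrelated with every interaction up to an order linear in the code length. They also train parity encoders and continuous encoders to suppress low-order exposure.

Their exact laws require parity structure and a uniform prior, and they locate the order at which signal first becomes nonzero. Two questions remain:

- **readout**: at what order does a probe classify as well as the Bayes rule?
- **limits of hiding**: how large can an arbitrary encoder make that order?

We answer these questions in the worst case over all encoders, priors, and targets. Let $W_x$ be the output law of one coordinate with input $x$, and let $Q$ be a reference law. The relevant quantity is the *Hellinger energy* of a codeword,

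$$\sum_j e(W_{x_j}),\qquad e(P):=1-\Big(\int\sqrt{dP/dQ}\,dQ\Big)^2 .$$

In the families we study, a probe of order slightly above this energy is nearly Bayes-optimal, however the code was designed. Our contributions are:

- We prove that the square root of the likelihood of any code with bounded energy and bounded coordinatewise information concentrates on low orders after a few random deletions (Theorem 1).
- We determine the worst-case readout order, including its leading constant, for norm-bounded Gaussian representations, sparse binary representations, and erased binary representations (Theorem 2). The lower bounds place no restriction on the probe's coefficients.
- For dense codes over finite-input channels with a common output component, we bound the readout order in terms of the cutoff rate (Theorem 3).

**Related work.** Low-degree analyses usually fix a prior. Fu et al. (2026) show that degree $O_\varepsilon(n)$ comes within $\varepsilon$ of the Bayes squared error in the spiked Wigner model, for bounded product priors and almost every signal strength. Buckser & Wein (2027) construct separating polynomials for several planted models. Our criterion is classification accuracy, and our bounds are uniform over priors. For noiseless inputs, almost every Boolean function on $m$ bits has threshold degree about $m/2$ (Anthony, 1995; O'Donnell & Servedio, 2008). Our erasure lower bound adapts the counting argument behind that result. Lower bounds against threshold tests are known in a few models (Diakonikolas et al., 2025; Yu, 2026), and Nagda & Wein (2026) note that these do not cover their additive Gaussian setting.

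Our upper bound uses a version of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). The low Fourier degree of the square root of *product* noise is familiar from quantum algorithms (van Dam, 1998; Jordan et al., 2025). We need it for arbitrary mixtures. Our Gaussian and sparse lower bounds use the asymptotic Gotsman–Linial theorem of OpenAI (2026), and borrow the weighted polynomial filtration from its proof. They pass through a discrete analogue of Gaussian relative-gradient and local hyperconcentration estimates (Kane, 2014; O'Donnell et al., 2021).

## 2 THRESHOLD PROBES AND BAYES ACCURACY

A *representation* consists of a target $B$ with finitely many values, a codeword $X\in\mathcal X^m$, and an observation $Y$. The joint law of $(B,X)$ is arbitrary, so the encoder may be nonlinear or randomized. Given $(B,X)$, the coordinates $Y_j\sim W_{X_j}$ are independent. Information is measured in nats.

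Let $\mathcal F_r$ be the space of finite sums of measurable functions that each read at most $r$ coordinates. This is the coordinate-degree space of Kunisky (2024). For binary outputs it is the space of polynomials of degree at most $r$. For the Gaussian family (G) below, $\mathcal F_r$ instead denotes the polynomials of total degree at most $r$, a class that does not depend on the basis.

**Definition 1** (Threshold accuracy)**.** With ties broken in a fixed order,

$$\mathrm{Thr}_r(B):=\sup_{(f_b)\subseteq\mathcal F_r}\mathbb P\big(\arg\max_b f_b(Y)=B\big).$$

Allowing all measurable scores gives $\mathrm{BayesAcc}(B\mid Y)$. For $B\in\{\pm1\}$, a probe is $\operatorname{sgn}f(Y)$ with $f\in\mathcal F_r$ and $\operatorname{sgn}0=1$.

Threshold accuracy is not controlled by correlation. A uniform noiseless parity of $m$ bits is uncorrelated with every polynomial of lower degree, yet a threshold of degree $O(\sqrt m)$ predicts it with 99% accuracy (Aspnes et al., 1994).

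Suppose $W_x\ll Q$ for all $x$. For $O\subseteq[m]$, let $g_O(b,y_O)$ be the density of $(B,Y_O)$ with respect to counting measure times $Q^{O}$. Then

$$\Psi_O:=\sqrt{g_O}$$

is a unit vector in the corresponding $L_2$ space.

**Proposition 1** (Square-root bridge)**.** *For any $f=(f_b)$ in this space,*

$$\mathbb P\big(\arg\max_b f_b(Y_O)=B\big)\ \ge\ \mathrm{BayesAcc}(B\mid Y_O)-2\|\Psi_O-f\|.$$

The norm is taken under the product reference law, even when the law of $Y_O$ is nearly singular to it.

## 3 NOISY CODES WITH ARBITRARY ENCODERS

**Assumption 1** (Energy and information bounds)**.** For constants $p,C>0$ and a size parameter $n$,

$$\sum_j e(W_{X_j})\le pn\quad\text{almost surely},\qquad \sum_j \mathrm I(X_j;Y_j)\le Cn .$$

### 3.1 WHY THE SQUARE ROOT HAS LOW ORDER

Write $\Psi_O=\sum_{J\subseteq O}\Psi_O^{=J}$ for the orthogonal Efron–Stein decomposition in $y_O$ under $Q^O$ (O'Donnell, 2014). For each $b$, the term $\Psi_O^{=J}$ depends only on $y_J$. Let $\Psi_O^{>r}$ collect the terms with $|J|>r$.

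**Theorem 1** (Square-root spectral law)**.** *For all $p,C>0$ and $\delta,\eta\in(0,1)$ there is $t=t(p,C,\delta,\eta)$ with the following property. If Assumption 1 holds with $n\ge t$, then for some $\lambda\in[0,t/n]$, the set $O$ obtained by deleting each coordinate independently with probability $\lambda$ satisfies*

$$\mathbb E_O\big\|\Psi_O^{>(p+\delta)n}\big\|^2\le\eta .$$

The constant $t$ does not depend on the dimension, the code, or the number of classes.

### 3.2 TWO SMALL EXAMPLES

**Example 1** (One Gaussian codeword)**.** Let $\|x\|^2=n$. The density of $N(x,I)$ relative to $N(0,I)$ has squared Hermite weight $n^d/d!$ at degree $d$. Its $L_2$ tail becomes small only near degree $2.718\,n$. Its square root has Poisson weights with mean $n/4$. The difficulty in Theorem 1 is that taking square roots does not commute with mixing codewords.

**Example 2** (Why coordinates are deleted)**.** Observe a uniform even-parity word without noise, and take $Q$ uniform. The energy is $m/2$. The square-root density is $(1+\prod_jy_j)/\sqrt2$, so half its weight lies at degree $m$. Deleting one coordinate removes this term. In the noisy families below, the deletions in Theorem 1 cost only $o(1)$ in Bayes accuracy.

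## 4 EXACT READOUT LAWS

Fix $\rho\in(0,1/2)$ and $\gamma\in(0,1)$. For an integer $n$, consider three families.

| Family | Codewords | Observation | $r_\star$ |
|---|---|---|---|
| (G) Gaussian | $X\in\mathbb R^m$, $\lVert X\rVert^2\le n$, any $m$ | $X+N(0,I_m)$ | $n/4$ |
| (S) Sparse | $X\in\{0,1\}^m$, at most $n$ ones, any $m$ | each bit flipped with probability $\rho$ | $(1-2\rho)^2n$ |
| (E) Erased | $X\in\{0,1\}^n$ | each bit erased with probability $1-\gamma$ | $\gamma n/2$ |

**Theorem 2** (Worst-case readout order)**.** *Fix one of these families and $\varepsilon\in(0,1)$. There is $n_0$, depending only on $\varepsilon$ and the noise parameter, such that for every $n\ge n_0$:*

*(i) every representation in the family satisfies*

$$\mathrm{Thr}_{(1+\varepsilon)r_\star}(B)\ge\mathrm{BayesAcc}(B\mid Y)-\varepsilon;$$

*(ii) there are a uniform latent vector $Z\in\{\pm1\}^k$, a deterministic encoder $X(Z)$ in the family, and a balanced binary target $B(Z)$, such that $Z$ is decodable from $Y$ with block error at most $\varepsilon$ and*

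$$\mathrm{Thr}_{(1-\varepsilon)r_\star}(B)\le\tfrac12+\varepsilon .$$

Thus just above $r_\star$, failure of the best probe certifies that the target cannot be recovered. Just below $r_\star$, chance performance is compatible with recovery of the whole latent state. For representations of radius $L$ in Gaussian noise of variance $\sigma^2$, the dividing degree is asymptotically $L^2/(4\sigma^2)$.

The upper bound extends to dense codes over other channels. For a finite input alphabet and output densities $w_x$, the cutoff rate (Gallager, 1968) is defined by

$$2^{-R_0}=\min_\pi\int\Big(\sum_x\pi(x)\sqrt{w_x}\Big)^2,$$

where $\pi$ ranges over input distributions.

**Theorem 3** (Cutoff-rate bound)**.** *Fix a finite-input channel with $\int\min_xw_x>0$, and fix $\varepsilon>0$. For all sufficiently large $m$, every representation with $m$ coordinates satisfies*

$$\mathrm{Thr}_{(1-2^{-R_0}+\varepsilon)m}(B)\ge\mathrm{BayesAcc}(B\mid Y)-\varepsilon .$$

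This covers every binary-input channel whose two output laws are not mutually singular. For such a channel, $1-2^{-R_0}=(1-\int\sqrt{w_0w_1})/2$. On the erasure channel this equals $\gamma/2$, which is sharp by Theorem 2. On the BSC it equals $\frac12-\sqrt{\rho(1-\rho)}$. At the noise level $\rho=0.05$ used by Anonymous (2026), no encoder of large length $m$ can hide a recoverable target from threshold probes of degree $0.283\,m$.

## 5 ONE-HOT CODES: GLOBAL RECOVERY WITHOUT THRESHOLD READOUT

The extremal encoders for (G) and (S) are explicit. Identify $Z$ with a uniform element of $[M]$, where $M=2^k$. The observation has $M$ conditionally independent blocks. Block $Z$ has law $\nu_1$ and the others have law $\nu_0$, where

$$\text{(G)}\quad \nu_0=N(0,1),\ \ \nu_1=N(\sqrt n,1);\qquad\quad \text{(S)}\quad \nu_0=\mathrm{Ber}(\rho)^{n},\ \ \nu_1=\mathrm{Ber}(1-\rho)^{n}.$$

Put $I_n:=\mathrm{KL}(\nu_1\|\nu_0)$.

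**Theorem 4** (Decodable, with no balanced target readable)**.** *In (G) or (S), fix $\varepsilon\in(0,1)$ and take $k=\lfloor(1-\varepsilon^2/32)I_n/\ln2\rfloor$. As $n\to\infty$, $Z$ is decodable with error $o(1)$. Uniformly over all balanced binary targets $B(Z)$,*

$$\mathrm{Thr}_{(1-\varepsilon)r_\star}(B)\le\tfrac12+o(1).$$

After a rotation, the Gaussian code is the scaled Hadamard code, which lists all parities of $Z$. It is therefore a noisy latent parity code, with weak per-coordinate signal. Every nonconstant target in it has reveal order one in the sense of Anonymous (2026). Nevertheless, classifying a balanced target requires degree at least $(1-\varepsilon)n/4$.

The proof shows that activating a random block rarely changes the sign of the probe. Its main ingredient is a bound on the relative effect of resampling a block.

**Proposition 2** (Relative stability)**.** *There is an absolute constant $c_0$ with the following property. Let $\xi_1,\dots,\xi_M$ be independent with law $\nu$. Let $f$ be a finite sum of functions of at most $d\ge1$ blocks each, with $f(\xi)\ne0$ almost surely. Write $\xi^{s\to y}$ for $\xi$ with block $s$ replaced by $y$, and set*

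$$\Phi_s(\xi):=\mathbb E_{y\sim\nu}\min\Big\{1,\Big(\frac{f(\xi^{s\to y})}{f(\xi)}-1\Big)^2\Big\}.$$

*Then $\mathbb P\big(\sum_s\Phi_s(\xi)>(2d/\eta)^{c_0}\big)\le\eta$ for every $\eta\in(0,1)$.*

Hypercontractivity then transfers this bound from $\nu_0$ to $\nu_1$ for degrees below $\alpha I_n$, where $\alpha$ is the log-Sobolev constant of $\nu_0$. In both families, $\alpha I_n$ is exactly $r_\star$.

## 6 CONCLUSION

Noise limits how well any encoder can hide a recoverable factor. For norm-bounded Gaussian, sparse binary, and erased representations, we have determined that limit to leading order. The laws concern the population accuracy of the best probe, and they do not assert that it can be trained efficiently. The extremal encoders in (G) and (S) have dimension exponential in $n$. We leave open whether the cutoff-rate bound is sharp for dense codes on the BSC.

## A PROOFS FOR THE SQUARE-ROOT LIKELIHOOD

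*Proof of Proposition 1.* Fix $y$. Regard $\psi=\Psi_O(\cdot,y)$ and $u=\psi-f(y)$ as vectors indexed by classes. Let $b$ maximize $\psi$ and let $c$ be the probe's choice. If $b\neq c$, then $f_c\ge f_b$ gives $0\le\psi_b-\psi_c\le u_b-u_c$. Hence

$$\psi_b^2-\psi_c^2\le(u_b-u_c)(\psi_b+\psi_c)\le2\|u\|_2\|\psi\|_2 .$$

The left side integrates under $Q^O$ to the loss in accuracy. Apply Cauchy–Schwarz and $\|\Psi_O\|=1$. □

*Proof of Theorem 1.* Let $s,L$ be large integers, chosen at the end. Put $t=sL$ and $\sigma=s/n$.

**A few coordinates are nearly independent given the rest.** If $V,V'$ consist of variables among $B$ and $(Y_i)_{i\ne j}$, then memorylessness and the chain rule give

$$\mathrm I(Y_j;V'\mid V)=\mathrm I(X_j;Y_j\mid V)-\mathrm I(X_j;Y_j\mid V,V').\tag{1}$$

Let $O_\theta$ contain each coordinate independently with probability $\theta$, and define

$$h(\theta):=\sum_j\mathbb E\,\mathrm I\big(X_j;Y_j\mid B,Y_{O_\theta\setminus\{j\}}\big).$$

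By (1), $h$ is nonincreasing and takes values in $[0,Cn]$. So some $\theta\in\{1,1-\sigma,\dots,1-(L-1)\sigma\}$ has $h(\theta-\sigma)-h(\theta)\le Cn/L$. Set $\lambda=1-\theta$.

Independently place each coordinate in $U$ with probability $\theta-\sigma$, in $S$ with probability $\sigma$, and in neither otherwise. Let $O=U\cup S$. For fixed $U,S$ and $j\in S$, let $P_j$ be the conditional law of $Y_j$ given $(B,Y_U)$. Define

$$\widetilde\Psi:=\Big(g_U\prod_{j\in S}\frac{dP_j}{dQ}(y_j)\Big)^{1/2}.$$

Squared Hellinger distance is at most relative entropy. The chain rule therefore gives

$$\|\Psi_O-\widetilde\Psi\|^2\le\sum_{j\in S}\mathrm I(Y_j;Y_{S\cap[j-1]}\mid B,Y_U)\le\sum_{j\in S}\mathrm I(Y_j;Y_{S\setminus\{j\}}\mid B,Y_U).$$

Averaging over $U,S$ and using (1),

$$\mathbb E\|\Psi_O-\widetilde\Psi\|^2\le\sigma\big(h(\theta-\sigma)-h(\theta)\big)\le sC/L.\tag{2}$$

**The approximation has low order on $S$.** Draw $J$ with probability $\|\widetilde\Psi^{=J}\|^2$ and let $N=|J\cap S|$. For fixed $(b,y_U)$, the function $\widetilde\Psi$ is a product over $S$. Its $j$th factor has norm one and squared mean $1-e(P_j)$. Thus $N$ can be generated by drawing $(B,Y_U)$ and summing independent Bernoulli variables with means $e(P_j)$, $j\in S$.

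By Cauchy–Schwarz,

$$1-e(P)=\inf_{u>0}\Big(\int u\,dP\Big)\Big(\int u^{-1}dQ\Big).$$

This is an infimum of linear functionals of $P$, so $e$ is convex under mixtures. With $\zeta=\sum_{j\in S}e(W_{X_j})$, it follows that

$$\sum_{j\in S}e(P_j)\le\bar\zeta:=\mathbb E[\zeta\mid U,S,B,Y_U].$$

Given $X$, both the mean and the variance of $\zeta$ are at most $ps$. By Jensen's inequality, $\mathbb E(\bar\zeta-ps)_+^2\le ps$. The conditional variance of $N$ is at most $\bar\zeta$, which has mean at most $ps$. Hence $\mathbb E(N-ps)_+^2\le4ps$.

Let $\Pi_S$ project onto the terms with $|J\cap S|>(p+\delta/2)s$. Markov's inequality gives

$$\mathbb E\|\Pi_S\widetilde\Psi\|^2\le\frac{16p}{\delta^2s}.\tag{3}$$

**The set $S$ detects high order.** Given $O$, each of its elements lies in $S$ independently with probability $\sigma/\theta\ge\sigma$. If $J\subseteq O$ and $|J|>(p+\delta)n$, then $|J\cap S|$ is binomial with mean at least $(p+\delta)s$. For $s\ge8(p+\delta)/\delta^2$, Chebyshev's inequality shows that it exceeds $(p+\delta/2)s$ with probability at least $1/2$. By (2) and (3),

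$$\mathbb E\big\|\Psi_O^{>(p+\delta)n}\big\|^2\le2\,\mathbb E\|\Pi_S\Psi_O\|^2\le\frac{64p}{\delta^2s}+\frac{4sC}{L}.$$

Choose $s$, and then $L$, so that the right side is at most $\eta$. □

## B UNIVERSAL READOUT BOUNDS

**Lemma 1** (Noise absorbs deletions)**.** *Suppose Assumption 1 holds. Suppose also that a probability law $\nu$ satisfies $\nu\le KW_x$ for all $x$, and that every codeword has at most $n$ coordinates with $W_{x_j}\ne\nu$. With $t$ as in Theorem 1 and $n\ge t$,*

$$\mathrm{Thr}_{(p+\delta)n}(B)\ge\mathrm{BayesAcc}(B\mid Y)-2\sqrt\eta-t\sqrt{K/n}.$$

*Proof.* Draw $O$ as in Theorem 1. Form $Y'$ by replacing the deleted coordinates of $Y$ with independent samples from $\nu$. This changes the channel to $W_x'=(1-\lambda)W_x+\lambda\nu$, and

$$\mathrm{KL}(W_x'\|W_x)\le\lambda^2\chi^2(\nu\|W_x)\le K\lambda^2\,\mathbf 1\{W_x\ne\nu\}.$$

By Pinsker's inequality, $(B,Y')$ and $(B,Y)$ are within $t\sqrt{K/n}$ in total variation. For fixed $O$, the Bayes rule for $Y$ applied to $Y'$ is a randomized rule based on $Y_O$. Therefore

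$$\mathbb E_O\,\mathrm{BayesAcc}(B\mid Y_O)\ge\mathrm{BayesAcc}(B\mid Y)-t\sqrt{K/n}.$$

Apply Proposition 1 with $f=\Psi_O-\Psi_O^{>(p+\delta)n}$ and average over $O$. □

*Proof of Theorem 3.* Let $\varphi$ be the point of least $L_2$ norm in the convex hull of the functions $\sqrt{w_x}$. Then $\|\varphi\|^2=2^{-R_0}$, and $\langle\sqrt{w_x},\varphi\rangle\ge\|\varphi\|^2$ for every $x$. Let $Q$ have density

$$(1-\delta)\frac{\varphi^2}{\|\varphi\|^2}+\frac{\delta}{|\mathcal X|}\sum_xw_x .$$

It dominates every $W_x$, and $e(W_x)\le1-2^{-R_0}+\delta$. Thus Assumption 1 holds with $n=m$, $p=1-2^{-R_0}+\delta$, and $C=|\mathcal X|$. Apply Lemma 1 with $\nu$ proportional to $\min_xw_x$. Take $\delta,\eta$ small and then $m$ large. □

*Proof of Theorem 2(i).* Family (E) is a case of Theorem 3.

**Family (S).** Take $Q=\nu=W_0$ and $K=1/\rho$. Then $e(W_0)=0$ and

$$e(W_1)=1-4\rho(1-\rho)=(1-2\rho)^2=:p.$$

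Also $\sum_j\mathrm I(X_j;Y_j)\le\sum_j\mathbb E\,\mathrm{KL}(W_{X_j}\|W_0)\le n\,\mathrm{KL}(W_1\|W_0)$. Apply Lemma 1 with $\delta=\varepsilon p$ and $\eta$ small.

**Family (G).** Introduce $n$ vector-valued coordinates $Y^{(j)}=X/\sqrt n+G_j$, with independent $G_j\sim Q=N(0,I_m)$. Since $e(N(x,I))=1-\exp(-\|x\|^2/4)$, Assumption 1 holds with $p=1-\exp(-1/4)$ and $C=1/2$. Define $\delta>0$ by

$$p+3\delta=1-\exp(-(1+\varepsilon)/4).$$

By Theorem 1 and Markov's inequality, some $O\subseteq[n]$ has $N:=|O|\ge n-3t$ and $\|\Psi_O^{>(p+\delta)n}\|^2\le3\eta$.

The Gaussian likelihood depends on these coordinates only through $\bar y=N^{-1/2}\sum_{j\in O}y^{(j)}$. Hence $\Psi_O=F(b,\bar y)$, where $F^2$ is the density of $(B,\bar Y)$ relative to counting measure times $Q$, and

$$\bar Y=\sqrt{N/n}\,X+N(0,I_m).$$

Let $F_d$ be the degree-$d$ Hermite part of $F$. Under $Q^O$, conditioning on the coordinates in $J$ applies the Gaussian noise operator with correlation $\sqrt{|J|/N}$. Thus

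$$\sum_{J'\subseteq J}\|\Psi_O^{=J'}\|^2=\sum_d\Big(\frac{|J|}N\Big)^d\|F_d\|^2 .$$

By Möbius inversion, $\|\Psi_O^{=J}\|^2$ is the probability that $J$ is the occupied set when we draw $d$ with probability $\|F_d\|^2$ and throw $d$ independent uniform balls into the bins $O$.

Fix $d>(1+\varepsilon)n/4$. For large $n$, the number of occupied bins has mean at least $N(p+3\delta)\ge(p+2\delta)n$. Its variance is at most $n$, because the occupancy indicators are negatively correlated. So it exceeds $(p+\delta)n$ with probability at least $1/2$. Consequently

$$\sum_{d>(1+\varepsilon)n/4}\|F_d\|^2\le6\eta .$$

By Proposition 1, polynomials of degree at most $(1+\varepsilon)n/4$ in $\bar Y$ come within $2\sqrt{6\eta}$ of $\mathrm{BayesAcc}(B\mid\bar Y)$.

The conditional means of $\bar Y$ and $Y$ differ by at most $\sqrt n-\sqrt N\le3t/\sqrt n$. This also bounds the total variation distance between $(B,\bar Y)$ and $(B,Y)$. Applied to $Y$, the same polynomials therefore come within $2\sqrt{6\eta}+6t/\sqrt n$ of its Bayes accuracy. Take $\eta$ small and then $n$ large. □

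## C RELATIVE STABILITY OF POLYNOMIALS

In this appendix, $C$ denotes absolute constants, $d\ge1$, and cubes carry the uniform law. We write $x^i$ for $x$ with coordinate $i$ flipped, and $x^R$ when the set $R$ is flipped. We use two known results.

- **Average sensitivity** (OpenAI, 2026). If $q$ has degree at most $d$ on $\{\pm1\}^\ell$, then $\sum_i\mathbb P(\operatorname{sgn}q(x)\ne\operatorname{sgn}q(x^i))\le8d\sqrt\ell$.
- **Bonami's inequality** (O'Donnell, 2014). On the cube, $\|q\|_4^2\le\sum_J3^{|J|}\widehat q(J)^2$.

We also use the bucket construction of Peres (2004). Suppose $\ell\tau\le1$. Independently assign each coordinate to one of $\ell$ buckets, each with probability $\tau$, or else to none. For $z\in\{\pm1\}^\ell$, let $x(z)$ multiply the coordinates of $x$ in bucket $i$ by $z_i$. Substituting $x(z)$ does not increase degree.

A random edge of the $z$-cube then gives a *$\tau$-noisy pair* $(x,x')$: the point $x$ is uniform, and $x'$ flips each coordinate independently with probability $\tau$. Taking $\ell=\lfloor1/\tau\rfloor$ gives

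$$\mathbb P\big(\operatorname{sgn}q(x)\ne\operatorname{sgn}q(x')\big)\le12d\sqrt\tau .\tag{4}$$

The next two lemmas give a similar bound for magnitudes.

**Lemma 2** (Few steep directions)**.** *Let $w>0$ have degree at most $d$ on $\{\pm1\}^\ell$, and let $a\in(0,1)$. For a coordinate $i$, let $w_\pm$ be the restrictions to $x_i=\pm1$, and put $\Delta_i=(w_+-w_-)/(w_++w_-)$. Call $i$ steep if $\mathbb P(s\Delta_i<a)\le a/(4\ell)$ for some sign $s$. Then the fraction of steep coordinates is at most $4d\ell^{-1/4}/a$.*

*Proof.* We may assume $d\le\ell$. Let $N=2^\ell$. Let $V_k\subseteq\mathbb R^N$ consist of the functions $\sqrt w\,f$ with $\deg f\le k$, and let $\Pi_k$ be the Euclidean projection onto $V_k$. Define

$$u(x):=\sum_{k=0}^{\ell-1}\Pi_k(x,x).$$

Since $\dim V_k=\sum_{j\le k}\binom\ell j$, we have $\mathbb Eu=\ell/2$.

**The function $u$ has small linear coefficients.** Let $\chi=\prod_ix_i$. For $0\le k\le\ell-d-1$, the spaces $V_k$ and $\chi V_{\ell-d-1-k}$ are orthogonal, because $\chi$ is orthogonal to every polynomial of degree below $\ell$. Hence

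$$\Pi_k(x,x)+\Pi_{\ell-d-1-k}(x,x)\le1 .$$

Summing gives $u\le(\ell+d)/2$. The function $v=(\ell+d)/2-u$ therefore satisfies $0\le v\le\ell$ and $\mathbb Ev=d/2$. For a suitable signed sum $H=\sum_i\pm x_i$, Hölder's inequality and $\mathbb EH^4\le3\ell^2$ give

$$\sum_i|\mathbb E[x_iu]|=\mathbb E[vH]\le(\mathbb Ev)^{3/4}(\mathbb E[vH^4])^{1/4}\le(d\ell)^{3/4}.\tag{5}$$

**A steep coordinate gives a large coefficient.** Suppose $i$ is steep with $s=+1$. The other sign is symmetric. A function has degree at most $k$ exactly when its restrictions $f_\pm$ have degree at most $k$ and the same degree-$k$ part. Thus there is an orthogonal decomposition

$$V_k=V_{k-1}^+\oplus V_{k-1}^-\oplus K_k .$$

Here $V_{k-1}^\pm$ are the corresponding spaces on the two half-cubes, with $V_{-1}^\pm=0$. An element of $K_k$ is a pair $(\sqrt{w_+}f_+,\sqrt{w_-}f_-)$ in which each $f_\pm$ minimizes $\sum w_\pm f^2$ among polynomials of degree at most $k$ with the common degree-$k$ part. In particular, $\dim K_k=\binom{\ell-1}k$.

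Require $f_+$ to vanish wherever $\Delta_i<a$. This defines a subspace of $K_k$ of codimension at most $aN/(8\ell)$. On this subspace, minimality of $f_-$ gives

$$\sum w_+f_+^2\ge\frac{1+a}{1-a}\sum w_-f_+^2\ge\frac{1+a}{1-a}\sum w_-f_-^2 .$$

So multiplication by $x_i$ has Rayleigh quotient at least $a$ there. It has Rayleigh quotient at least $-1$ everywhere, and trace zero on $V_{k-1}^+\oplus V_{k-1}^-$. Therefore

$$\sum_xx_i\Pi_k(x,x)\ge a\binom{\ell-1}k-\frac{aN}{4\ell}.$$

Summing over $k$ gives $\mathbb E[x_iu]\ge a/4$. Comparison with (5) proves the lemma. □

**Lemma 3** (Stability of magnitude)**.** *If $w>0$ has degree at most $d$ on a cube and $(x,x')$ is a $\tau$-noisy pair, then*

$$\mathbb E\Big(\frac{w(x)-w(x')}{w(x)+w(x')}\Big)^2\le Cd\,\tau^{1/14}.$$

*Proof.* Use $\ell=\lfloor\tau^{-2/7}\rfloor$ buckets, and let $R$ be the first. Put

$$D(x):=\frac{w(x)-w(x^R)}{w(x)+w(x^R)}.$$

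We must bound $\mathbb ED(x)^2$. Fix $a\in(0,1)$ and apply Lemma 2 to $z\mapsto w(x(z))$. The buckets are exchangeable, so direction 1 is steep with probability at most $4d\ell^{-1/4}/a$. In this direction, $\Delta_1(z_{-1})=D(x(1,z_{-1}))$.

For fixed $R$, the event $D\ge a$ is the degree-$d$ threshold event

$$(1-a)w(x)-(1+a)w(x^R)\ge0 .$$

Given $R$, $x_R$, and $z_{-1}$, the points $x$ and $x(1,z_{-1})$ form a noisy pair outside $R$, with rate at most $\ell\tau$. By (4),

$$\mathbb P\big(D(x)\ge a,\ \Delta_1(z_{-1})<a\big)\le12d\sqrt{\ell\tau}.$$

If direction 1 is not steep, then $\Delta_1<a$ on more than an $a/(4\ell)$ fraction of the $z_{-1}$. Hence

$$\mathbb P(D(x)\ge a)\le\frac da\big(4\ell^{-1/4}+48\ell^{3/2}\tau^{1/2}\big)\le\frac{Cd\,\tau^{1/14}}a .$$

The law of $D(x)$ is symmetric. Integrating $2a\,\mathbb P(|D|\ge a)$ over $(0,1)$ finishes the proof. □

**Lemma 4** (Relative gradient on the cube)**.** *There is an absolute $c\ge1$ such that, for every nowhere-zero $q$ of degree at most $d$ on a cube and every $\eta\in(0,1)$, the sum*

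$$\Gamma(x):=\sum_i\min\big\{1,(q(x^i)/q(x)-1)^2\big\}$$

*exceeds $(2d/\eta)^c$ with probability at most $\eta$.*

*Proof.* Let $\tau\le1/2$, $\kappa=1/(2d)$, and $\tau_j=\tau(1-\kappa)^j$. Give the coordinates independent uniform labels in $(0,1)$, and let $S_j$ contain those with label below $\tau_j$. Let $V_j>0$ be the average of $q^2$ over the coordinates in $S_j$, with the others fixed at $x$. For large $j$ we have $S_j=\emptyset$ and $V_j=q(x)^2$.

**One step changes $V_j$ little.** Put $R=S_j\setminus S_{j+1}$. Let $\mathcal G$ be generated by $S_j$, $R$, and the coordinates of $x$ outside $S_j$. Then $\mathbb E[V_{j+1}\mid\mathcal G]=V_j$. Obtain $V'$ from $V_{j+1}$ by resampling $x_R$, and set

$$D:=\frac{V_{j+1}-V'}{V_{j+1}+V'},\qquad H:=\frac{\mathbb E[V_{j+1}^2\mid\mathcal G]^{1/2}}{V_j}.$$

Given $S_{j+1}$, the function $V_{j+1}$ is a positive polynomial of degree at most $2d$ in the other coordinates. The resampling flips each of them independently, with a common probability at most $\tau_j$. Lemma 3 gives $\mathbb ED^2\le Cd\,\tau_j^{1/14}$.

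Let $c_J$, for $J\subseteq S_j$, be the Fourier coefficients of $q$ restricted to $S_j$. By Parseval,

$$V_j=\sum_Jc_J^2,\qquad V_{j+1}=\sum_{J'\subseteq S_{j+1}}\Big(\sum_{J''\subseteq R}c_{J'\cup J''}\prod_{i\in J''}x_i\Big)^2 .$$

The triangle inequality and Bonami's inequality give

$$H\le\sum_J3^{|J\cap R|}c_J^2\Big/\sum_Jc_J^2 .$$

Given $S_j$, each of its elements lies in $R$ independently with probability $\kappa$. So $\mathbb EH\le(1+2\kappa)^d\le3$.

By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\big[|V_{j+1}/V_j-1|\bigm|\mathcal G\big]\le\frac{\mathbb E[|V_{j+1}-V'|\mid\mathcal G]}{V_j}\le2H\,\mathbb E[D^2\mid\mathcal G]^{1/2}.$$

Take square roots and use the same two inequalities again:

$$\mathbb E|V_{j+1}/V_j-1|^{1/2}\le(2\,\mathbb EH)^{1/2}(\mathbb ED^2)^{1/4}\le Cd\,\tau_j^{1/56}.$$

**Summing the steps.** These bounds sum to at most $Cd^2\tau^{1/56}$. If $\sum_j|V_{j+1}/V_j-1|^{1/2}\le1/2$, then the product of the ratios is at least $3/4$. Hence

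$$\mathbb P\big(V_0>2q(x)^2\big)\le Cd^2\tau^{1/56}.$$

Choose $\tau=(\eta/(4Cd^2))^{56}$, with this $C\ge1$, so that the right side equals $\eta/4$.

**Passing to the gradient.** Given $S_0$ and the coordinates outside it, $\sum_{i\in S_0}(q(x^i)-q(x))^2$ has mean at most $4dV_0$. Let $\Gamma_0$ be the part of $\Gamma$ indexed by $S_0$. Markov's inequality and the last display give

$$\mathbb P(\Gamma_0>32d/\eta)\le\eta/2 .$$

Given $x$, the variable $\Gamma_0$ has mean $\tau\Gamma(x)$ and variance at most $\tau\Gamma(x)$. If $\tau\Gamma(x)>64d/\eta$, it therefore exceeds $32d/\eta$ with probability at least $1/2$. Thus $\mathbb P(\Gamma>64d/(\eta\tau))\le\eta$, which is the claim. □

*Proof of Proposition 2.* Draw two independent samples of every block, and let a uniform $x\in\{\pm1\}^M$ select one from each pair. The selected vector $\xi$ and the unselected vector $\xi'$ are independent, each with law $\nu^M$. Given the pairs, $f(\xi)$ is a polynomial in $x$ of degree at most $d$, and almost surely it is nowhere zero. Put $K=(4d/\eta)^c\ge4$. By Lemma 4,

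$$\sum_s\min\big\{1,(f(\xi^{s\to\xi_s'})/f(\xi)-1)^2\big\}$$

exceeds $K$ with probability at most $\eta/2$.

Given $\xi$, this is a sum of independent $[0,1]$-valued variables with mean $\sum_s\Phi_s(\xi)$. If that mean exceeds $2K$, Chebyshev's inequality shows that the sum exceeds $K$ with probability at least $1/2$. Hence $\mathbb P(\sum_s\Phi_s>2K)\le\eta$, and $c_0=2c+1$ suffices. □

## D MATCHING LOWER BOUNDS

We use hypercontractivity in the following form. For every polynomial $\phi$ of degree at most $d$ in one block and every $\varepsilon>0$,

$$\|\phi\|_{L_{2+\varepsilon}(\nu_0)}\le(1+\varepsilon)^{d/(4\alpha)}\|\phi\|_{L_2(\nu_0)}.\tag{6}$$

In (G), this is Gaussian hypercontractivity with $\alpha=1/2$ (O'Donnell, 2014).

In (S), let $H_t$ be the semigroup that resamples each bit from $\mathrm{Ber}(\rho)$ at rate one. Diaconis & Saloff-Coste (1996) show that its log-Sobolev constant is

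$$\alpha=\frac{1-2\rho}{\ln((1-\rho)/\rho)},$$

by their two-point computation and tensorization. They also show that $\|H_t\|_{2\to q}\le1$ whenever $q-1\le\exp(4\alpha t)$. Since $H_t$ multiplies degree $j$ by $\exp(-tj)$, inequality (6) follows.

We have $I_n=n/2$ in (G) and $I_n=n(1-2\rho)\ln((1-\rho)/\rho)$ in (S). In both cases $\alpha I_n=r_\star$.

*Proof of Theorem 4.* Write $I=I_n$, $\delta=\varepsilon^2/32$, and $\Lambda=\ln(d\nu_1/d\nu_0)$. Under $\nu_1$, the variable $\Lambda$ has mean $I=\Theta(n)$ and variance $O(n)$.

**Decoding.** With probability $1-o(1)$, the active block has $\Lambda>(1-\delta/2)I$. By Markov's inequality, the probability that some inactive block does so is at most $M\exp(-(1-\delta/2)I)=o(1)$.

**Unreadability.** Let $f$ have degree at most $d=\lfloor(1-\varepsilon)\alpha I\rfloor$. We may assume $f\ne0$ almost surely. In (G) this holds unless $f$ is identically zero, in which case the probe is constant. In (S), add a positive constant small enough to preserve all signs.

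Draw $\xi\sim\nu_0^M$, $Z$, and $y\sim\nu_1$ independently, and realize the observation as $Y=\xi^{Z\to y}$. Given $(\xi,Z)$, the function

$$\phi(\cdot):=\frac{f(\xi^{Z\to\,\cdot})}{f(\xi)}-1$$

is a polynomial of degree at most $d$. Apply Proposition 2 with $\eta=1/n$, and then Markov's inequality over $Z$. For large $n$, with probability at least $1-2/n$,

$$\mathbb E_{\nu_0}\min\{1,\phi^2\}\le\frac{n^{O(1)}}M\le\exp(-(1-2\delta)I).\tag{7}$$

Fix such a pair $(\xi,Z)$ and let $\Omega=\{|\phi|\ge1\}$. Hölder's inequality, (6), and (7) give

$$\begin{aligned}\mathbb E_{\nu_0}[\phi^2\mathbf 1_\Omega]&\le\|\phi\|_{2+\varepsilon}^2\,\nu_0(\Omega)^{\varepsilon/(2+\varepsilon)}\\&\le\exp\Big(\varepsilon I\Big[\frac{1-\varepsilon}2-\frac{1-2\delta}{2+\varepsilon}\Big]\Big)\mathbb E_{\nu_0}\phi^2\le\exp(-4\delta I)\,\mathbb E_{\nu_0}\phi^2 .\end{aligned}$$

The last step holds because the bracket is at most $-\varepsilon/4+\delta\le-\varepsilon/8$. Split the final expectation over $\Omega$ and its complement, rearrange, and use (7) again. For large $n$,

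$$\nu_0(\Omega)\le\mathbb E_{\nu_0}[\phi^2\mathbf 1_\Omega]\le2\exp(-4\delta I)\,\mathbb E_{\nu_0}[\phi^2\mathbf 1_{\Omega^c}]\le2\exp(-(1+2\delta)I).$$

Changing measure,

$$\nu_1(\Omega)\le\nu_1\big(\Lambda>(1+\delta)I\big)+\exp((1+\delta)I)\,\nu_0(\Omega)=o(1).$$

If $y\notin\Omega$, then $f(Y)$ and $f(\xi)$ have the same sign. So $\operatorname{sgn}f(Y)$ equals a variable independent of $Z$ with probability $1-o(1)$, uniformly in $f$. Such a variable predicts every balanced target with accuracy exactly $1/2$. □

*Proof of Theorem 2(ii).* Theorem 4 covers (G) and (S). For (E), let $H_2$ be the binary entropy in bits, and choose $\delta>0$ with

$$(\gamma+\delta)\,H_2\big(\tfrac{1-\varepsilon}2\big)<\gamma-3\delta .$$

Let $k=\lfloor(\gamma-2\delta)n\rfloor$, identify $Z$ with a vector in $\mathbb F_2^k$, and set $X=AZ$ for a uniform $A\in\mathbb F_2^{n\times k}$.

The surviving set $O$ is independent of $Z$. It is *typical*, meaning $\big||O|-\gamma n\big|\le\delta n$, with probability $1-o(1)$. For typical $O$, the rows of $A$ in $O$ fail to have rank $k$ with probability at most $2^{k-|O|}\le2^{-\delta n}$. Fix an $A$ with block error $o(1)$.

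For a fixed typical $O$, a probe of order $r=(1-\varepsilon)\gamma n/2$ is the sign of a polynomial of degree at most $r$ in the surviving bits. For large $n$, these polynomials form a space of dimension

$$v=\sum_{j\le r}\binom{|O|}j\le2^{k-\delta n/2}.$$

Their signs have VC dimension at most $v$. By Sauer's lemma, they induce at most $(2^k+1)^v$ labelings of the latent states. Over all typical $O$, the total number of labelings is $\exp(o(2^k))$.

A uniformly random labeling agrees with a fixed one on more than a $(1+\varepsilon)/2$ fraction of states with probability at most $\exp(-\varepsilon^22^k/2)$, by Hoeffding's inequality. It is exactly balanced with probability at least $1/(2^k+1)$. By a union bound, some balanced $B$ agrees with each of the induced labelings on at most a $(1+\varepsilon)/2$ fraction of states. Averaging over $O$ gives $\mathrm{Thr}_r(B)\le\frac12+\frac\varepsilon2+o(1)$. □
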